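# The Price of Beating Ratio 2 in Euclidean Constrained $k$-Center Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Background knowledge for clustering is often given as must-link and cannot-link sets. For $k$-center with disjoint cannot-link sets, Guo et al. gave a polynomial-time 2-approximation, which is optimal in general metrics. We determine how far this ratio can be improved in Euclidean space of any fixed dimension $D$. We first show that every ratio below 2 is NP-hard already in the plane, with only disjoint cannot-link pairs. The best bound previously available there was 1.93. We then find the running time needed to beat 2. If $D\ge2$ and cannot-link sets have at most $m$ points, every fixed ratio between 1 and 2 takes time $2^{\Theta(\min\{k,\,mk^{1-1/D}\})}n^{O(1)}$. The upper bound is unconditional, and the lower bound assumes the Exponential Time Hypothesis. Under the same hypothesis, the exact problem in the plane takes time $n^{\Theta(k)}$, compared with $n^{O(\sqrt k)}$ without constraints. On the line, it is solvable in polynomial time.

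## I. Introduction

The $k$-center problem asks for $k$ centers that minimize the largest distance from a data point to its center. In general metrics, ratio 2 is attainable [2], [3], and any smaller ratio is NP-hard [4]. Geometry helps considerably. In the plane, for example, an optimal solution can be found in time $n^{O(\sqrt k)}$ [5].

In semi-supervised settings, the data also carry must-link (ML) and cannot-link (CL) constraints [6]. Arbitrary CL constraints make even feasibility NP-complete [7]. Guo, Jia, Liao, Lu and Xue [1] isolated the case of *disjoint* CL sets. They obtained ratio 2 by repeatedly repairing violations of Hall's condition, which they call reverse dominating sets (RDS). The optimality of their ratio rests on the hardness of metric $k$-center, which involves neither constraints nor coordinates. It leaves open whether one can do better on vector data. We answer this question in every fixed dimension.

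### A. Problem Formulation

The input is an integer $k$ and a set $P$ of $n$ data points in $\mathbb R^D$, with Euclidean distance $d$. It also contains disjoint ML sets and disjoint CL sets. Different data points may have equal coordinates. A *solution* consists of a set $C\subseteq P$ with $|C|\le k$ and a map $\sigma:P\to C$ that is constant on every ML set and injective on every CL set. Its *radius* is $\max_p d(p,\sigma(p))$, and $r^*$ is the minimum radius.

We require the CL sets to stay disjoint when the ML sets are contracted, so each ML set contains at most one CL-constrained point. Otherwise, feasibility would encode graph coloring. We let $m\le k$ bound the size of the CL sets and write
$$\Phi(k,m)=\min\{k,\;mk^{1-1/D}\}.$$
Hidden constants may depend on $D$.

An instance *encodes* a formula $\varphi$ if it has no ML sets, $r^*\le1$ when $\varphi$ is satisfiable, and $r^*\ge2$ otherwise. Any algorithm with ratio below 2 then decides $\varphi$. We use the Exponential Time Hypothesis (ETH) in its sparse form [19]: for some $\delta>0$, 3-SAT with $N$ clauses cannot be solved in time $2^{\delta N}N^{O(1)}$.

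Our lower bounds do not depend on equal coordinates, since a small perturbation changes all radii only slightly. They also hold if each center must be assigned to itself, because our solutions of radius 1 can be chosen with this property.

### B. Challenge

The strongest earlier hardness ratios that we know for the Euclidean plane come from the unconstrained problem.

**Proposition 1** ([8], [9]). *In the Euclidean plane, $k$-center is NP-hard to approximate within any ratio below $\sqrt{2+\sqrt3}\approx1.93$. If centers may be placed anywhere, the same holds for any ratio below $1.822$.*

Such reductions carry information along wires of points. Where three wires meet, two of them form an angle of at most $120^\circ$, and a center of radius slightly below 2 can reach across the corner.

Disjoint CL sets seem to offer little help. Each point belongs to only one of them, and a constraint between two distant points holds automatically. We use them in two ways. A CL pair can deny a point access to a nearby center, which removes the loss at corners. A large CL set, laid out along a tree, forms an RDS unless it receives an extra center at one of three chosen places. It therefore acts as a clause on variables that lie $\Theta(m)$ apart. Different CL sets can share centers, so any number of these clauses can run through the same region.

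### C. Other Related Work

**Constrained $k$-center.** Jia et al. [10] gave a second 2-approximation for disjoint CL sets, based on local search. Disjoint CL sets also appear under the name chromatic clustering [11]. Arkin et al. [12] studied CL pairs in the plane for $k=2$.

**Euclidean $k$-center.** Agarwal and Procopiuc [5] gave an exact algorithm with runtime $n^{O(k^{1-1/D})}$ and an approximation scheme with runtime $(k/\varepsilon)^{O(k^{1-1/D})}n^{O(1)}$. These exponents are optimal under ETH, both for centers in $P$ [13] and for free centers [14]. Those lower bounds concern ratios tending to 1. Blank et al. [14] also exclude time $2^{o(\sqrt k)}n^{O(1)}$ in the plane for some constant ratio $1+\varepsilon_0$.

**Techniques.** We use the grid embeddings of de Berg et al. [15], and Lem. 7 adapts their weighted separator argument to thick shells. Lem. 5 is a form of the wiring in blown-up grids of [16], which we derive from permutation routing [18]. Wires with a center at every third point are standard for domination in grid graphs [17].

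### D. Results and Contribution

Our results are as follows.

- Every ratio below 2 is NP-hard in the plane with disjoint CL pairs (Thm. 1). The ratio of [1] is thus optimal for all $D\ge2$ and $m\ge2$.
- For $D\ge2$, every fixed ratio in $(1,2)$ is attainable in time $2^{O(\Phi)}n^{O(1)}$ (Thm. 6). Under ETH, this exponent is optimal from $m=2$ to $m=k$ (Thm. 2 and Cor. 1). In the plane, CL sets of size $\sqrt k$ already force time $2^{\Omega(k)}$.
- These lower bounds extend to free centers once $m$ exceeds a constant (Thm. 3).
- Under ETH, the exponent of exhaustive search is optimal up to a constant factor for the exact problem in the plane (Thm. 4). On the line, polynomial time suffices (Thm. 5).

## II. Lower Bound for CL Pairs

In this section, we reduce vertex cover to $k$-center with CL pairs. We first draw the graph on the integer lattice and then place data points along the drawing.

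### A. Grid Drawings and the Construction

A *grid drawing* maps the vertices of a graph to distinct points of $\mathbb Z^D$ and its edges to paths of unit axis-parallel steps. The paths pass through no other vertex and meet only at common endpoints.

**Proposition 2** ([15, Sec. 3]). *Fix $D\ge2$. A 3-CNF formula with $N$ clauses can be transformed in polynomial time into an equisatisfiable formula $\psi$ with at most three literals per clause and at most three occurrences per variable, together with a grid drawing of its incidence graph in a cube of side $O(N^{1/(D-1)})$.*

For $D=2$, this is the reduction to Grid Embedded SAT. For $D\ge3$, it follows from the Cube Wiring Theorem, since a minor of maximum degree 3 is a topological minor.

**Lemma 1.** *Given a 3-CNF formula $\varphi$ with $N$ clauses, one can compute in polynomial time an integer $t$ and a grid drawing of a graph $H=(V,E)$ of maximum degree 3 such that:*

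1. *$\varphi$ is satisfiable iff $H$ has a vertex cover of size at most $t$;*
2. *all vertices lie in $8\mathbb Z^D$, and every edge is a straight segment of length 8 or 32;*
3. *$|V|+|E|=O(N^{D/(D-1)})$.*

*Proof.* Take $\psi$ from Prop. 2. Repeatedly delete any variable that does not occur with both signs, together with its clauses. We may assume that something remains. After renaming literals, each variable occurs negatively exactly once.

Form the usual vertex cover graph. It has an edge $x\bar x$ for each variable, a clique for each clause with one vertex per literal, and an edge from each clique vertex to its literal. Its maximum degree is at most 3. It has a cover of size $\#\text{variables}+\sum_{\text{clauses }K}(|K|-1)$ iff $\psi$ is satisfiable.

To draw this graph, scale the drawing of $\psi$ by 4. Put $x$ at the point of the variable, and put $\bar x$ one step along the path of its negative occurrence. If three paths leave a clause point $c$, two of them leave in orthogonal directions $\mathbf f,\mathbf g$. Put the clique at $c$, $c+\mathbf f$ and $c+\mathbf g$, and join the last two through the unused point $c+\mathbf f+\mathbf g$. For a shorter clause, use only $c$ and $c+\mathbf f$, or only $c$.

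Now scale by 48, so that each step becomes a segment of length 48. On each edge, cut the first such segment into lengths $8,8,32$, and cut every other one into six pieces of length 8. Make all endpoints of pieces vertices. Each edge becomes a path with an odd number $2j+1$ of edges. This raises the vertex cover number by exactly $j$, and we adjust $t$ accordingly. ∎

**Definition 1.** The *pair instance* of $(H,t)$ is built as follows.

- Every vertex $v$ is a data point.
- An edge $e$ has length $3q_e+2$, where $q_e\in\{2,10\}$. Its interior lattice points are data points, numbered $1,\dots,3q_e+1$ from one end. The first and last are *ports* of the adjacent vertices. Points 3 and 5 form a CL pair.
- For each vertex $v$, choose a signed axis direction $\mathbf g_v$ that is used by no edge at $v$ and is orthogonal to at most two of them. If $v$ has degree 3, some edge has an unused opposite direction, and we take that direction. Add the data points $h_v=v+\mathbf g_v$ and $b_v=v+2\mathbf g_v$.
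- Each port of $v$ in a direction orthogonal to $\mathbf g_v$ forms a CL pair with its own member of $\{h_v,b_v\}$.

We set $k=|V|+\sum_e q_e+t$.

The data points are distinct, and the CL pairs are disjoint.

### B. Correctness of the Construction

**Theorem 1.** *Fix $D\ge2$. Every 3-CNF formula with $N$ clauses is encoded by a polynomial-time computable instance in $\mathbb Z^D$ with $m=2$ and $n,k=O(N^{D/(D-1)})$. In particular, every ratio below 2 is NP-hard in the Euclidean plane.*

The theorem follows from Lem. 1 and the next two lemmas.

**Lemma 2.** *If $H$ has a vertex cover $U$ with $|U|\le t$, then $r^*\le1$.*

*Proof.* Open every $h_v$ and every $v\in U$. Assign $h_v$ and $b_v$ to $h_v$. Assign $v$ to itself if $v\in U$, and to $h_v$ otherwise.

Consider an edge $e$. If the endpoint next to point 1 is in $U$, assign point 1 to it and open points $3,6,\dots,3q_e$. Otherwise, assign point $3q_e+1$ to the other endpoint, which is in $U$, and open points $2,5,\dots,3q_e-1$. Each center opened on $e$ serves itself and its two neighbors on $e$.

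In both cases, points 3 and 5 have different centers. No port is assigned to any $h_v$, so the other CL pairs are also satisfied. At most $k$ centers are open. ∎

**Lemma 3.** *If $r^*<2$, then $H$ has a vertex cover of size at most $t$.*

*Proof.* Let $(C,\sigma)$ have radius below 2. All coordinates are integers, so each point is within $\ell_\infty$-distance 1 of its center. Let $J_v$ consist of $v$, $h_v$, $b_v$ and the ports of $v$. Let $I_e$ consist of points $2,\dots,3q_e$ of $e$. These sets partition $P$. By construction:

- $\sigma(b_v)\in\{h_v,b_v\}$ and $\sigma(h_v)\in J_v$;
- a port of $v$ is served from $J_v$ or by the next point on its edge;
- a point $j\in I_e$ is served by point $j-1$, $j$ or $j+1$ of $e$.

In particular, each $J_v$ contains a center. Let $U=\{v:|C\cap J_v|\ge2\}$.

On an edge $e$, consider point 3 and points $5,8,\dots,3q_e-1$. These $q_e$ points are served from $I_e$. Their centers are distinct, because $\{3,5\}$ is a CL pair and all other pairs are at least 3 apart. Hence $|C\cap I_e|\ge q_e$.

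Suppose that $v\notin U$. The only center in $J_v$ is then $h_v$ or $b_v$, and it serves both of them. A port orthogonal to $\mathbf g_v$ cannot use it because of its CL pair. A port opposite to $\mathbf g_v$ is too far from it. So each port of $v$ is served by the next point on its edge.

Consequently, if neither endpoint of $e$ is in $U$, points $1,4,\dots,3q_e+1$ have distinct centers in $I_e$, and $|C\cap I_e|\ge q_e+1$. If $F$ is the set of these edges, then
$$k\ge|V|+|U|+\sum_e q_e+|F|.$$
Thus $|U|+|F|\le t$. Adding one endpoint of each edge of $F$ to $U$ gives the cover. ∎

## III. Stronger Lower Bound by Large CL Sets

In this section, we show that the exponent grows linearly with $m$ until it reaches $k$. We first encode formulas whose clauses are geometrically short. We then show how to make any formula of this kind.

### A. Clause Sets and the Construction

**Definition 2.** A 3-CNF formula is *$(L,w)$-local* if its variables occupy distinct points of $\{0,\dots,L-1\}^D$, and the variables of each clause are distinct and pairwise within $\ell_\infty$-distance $w$.

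Given such a formula, let $\Gamma$ be the grid graph on $\{0,\dots,2L-1\}^D$. We call its vertices *nodes* and its edges *links*. A variable $x$ at position $a$ receives the *variable link* from $2a$ to $2a+\mathbf e_1$. These two endpoints are the nodes of the literals $x$ and $\bar x$, respectively. All other links are *plain*.

Each variable link can be bypassed by three plain links, through $2a+\mathbf e_2$ and $2a+\mathbf e_1+\mathbf e_2$. Hence, for each clause $K$, we can find a tree $T_K$ of plain links that contains the nodes of its literals and has $O(w)$ nodes. Different trees may overlap arbitrarily.

Scale $\Gamma$ by 6, so that each link has positions $0,\dots,6$. Positions 1 and 5 are *ports* of the adjacent nodes. The instance has $k=3|E(\Gamma)|$ and the following data points:

- one unconstrained point at every lattice position of the drawing;
- for every node $o$, an *anchor* CL set of $\deg(o)$ new points located at $o$, where $\deg$ is the degree in $\Gamma$;
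- for every clause $K$, the CL set $Y_K$ defined next.

**Definition 3.** The *clause set* $Y_K$ consists of the following new points:

1. two points on each link of $T_K$, at positions 2 and 4;
2. for each literal of $K$, a *probe* at the port of its node on its variable link;
3. for each node $o$ of $T_K$, exactly $\deg(o)+1-\tau(o)$ points at $o$.

Here $\tau(o)\le\deg(o)$ is the number of links of $T_K$ at $o$ plus the number of probes of $Y_K$ at ports of $o$.

The sum of $\tau(o)$ over $T_K$ equals the number of points of types 1 and 2. Since a tree has one more node than it has links,
$$|Y_K|=\sum_{o\in V(T_K)}\deg(o)+|E(T_K)|+1.\tag{1}$$

### B. Correctness Proof

**Lemma 4.** *This instance encodes the given $(L,w)$-local formula. It has $k=O(L^D)$ and $m=O(w)$.*

*Proof.* The size bounds follow from the construction and Eq. (1).

*Suppose that the formula is satisfiable*, and fix a satisfying assignment. Open the unconstrained points at all ports and at the midpoints of all plain links. On each variable link, also open the unconstrained point at distance 2 from the node of the true literal. This opens three centers per link. Every unconstrained point is within distance 1 of a center, and each anchor set can be matched to the ports of its node.

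For a clause $K$, root $T_K$ at the node of a true literal. Assign the points of types 1 and 2 as follows.

- The probe of that literal goes to the center at distance 2 from the root on its variable link.
- Every other probe goes to the port where it lies.
- On each tree link, the point nearer the parent goes to the parent's port, and the other point goes to the midpoint.

Exactly $\tau(o)-1$ ports are now used at each node $o$ of $T_K$. Indeed, of the ports counted by $\tau(o)$, the only unused one is the port toward the parent or, at the root, the port of its probe. The remaining $\deg(o)+1-\tau(o)$ ports serve the points of type 3. The assignment is injective on $Y_K$ and has radius at most 1.

*Conversely, suppose that a solution has radius below 2.* Each point is again within $\ell_\infty$-distance 1 of its center. Define the *region* of a node as the node together with its ports. Define the region of a link as its positions 2, 3 and 4. The regions are disjoint.

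The anchor set forces $\deg(o)$ centers into the region of $o$. The point at the midpoint of a link forces one center into the region of that link. These demands add up to $3|E(\Gamma)|=k$, so all of them are met exactly. Set $x$ to true iff the center in the region of its variable link is at distance 2 from the node of the literal $x$.

By Eq. (1), the regions of the nodes and links of $T_K$ contain only $|Y_K|-1$ centers. Points of types 1 and 3 can reach no other region. Hence some probe is served from outside these regions. The only such position within its reach is on its variable link, at distance 2 from its node. The literal of that probe is therefore true, and $K$ is satisfied. ∎

### C. Making a Formula Local

Place one pebble on each vertex of a graph $G$. In one round, we may swap pebbles along the edges of a matching. Let $\mathrm{rt}(G)$ be the least number of rounds that suffices for every permutation. Alon, Chung and Graham [18] give, with polynomial-time constructions, the following bounds for paths, complete graphs and Cartesian products:
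$$\mathrm{rt}(P_B)\le B,\qquad \mathrm{rt}(K_M)\le2,\qquad \mathrm{rt}(G\times G')\le2\,\mathrm{rt}(G)+\mathrm{rt}(G').\tag{2}$$

**Lemma 5.** *Given an integer $w\ge1$ and a 3-CNF formula with $N$ clauses, one can compute in time polynomial in $N$ and $w$ an equisatisfiable $(L,6w)$-local formula with $L=O\big(w+(N/w)^{1/(D-1)}\big)$.*

*Proof.* Let $B=\lceil(N/w^D)^{1/(D-1)}\rceil$ and $M=3w^D$. A *slot* is a pair $s=(a,j)\in[B]^{D-1}\times[M]$, and $a$ is its *block*. Give every literal occurrence its own slot, keeping each clause within one block. This is possible because $B^{D-1}w^D\ge N$. Let $\pi$ permute the slots of each variable cyclically and fix the unused slots.

View the slots as the vertices of the product of $D-1$ copies of $P_B$ and one copy of $K_M$. By (2), we can write $\pi=\pi_\lambda\circ\dots\circ\pi_1$ with $\lambda=2(D-1)B+2$, where each $\pi_i$ sends every slot to the same block or an adjacent one.

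Introduce variables $y_{s,i}$ and $z_{s,i}$ for $0\le i\le\lambda$. Write the original clauses in the variables $y_{s,0}$. Add the following equalities for all $s$ and $1\le i\le\lambda$, each as two clauses:
$$y_{s,0}=z_{s,0},\qquad y_{s,i-1}=y_{s,i},\qquad z_{s,i-1}=z_{\pi_i(s),i},\qquad y_{s,\lambda}=z_{s,\lambda}.$$
Values of the $y_{s,0}$ extend to a solution of these equalities iff $y_{s,0}=y_{\pi(s),0}$ for all $s$. This says that all occurrences of each original variable agree. The new formula is therefore equisatisfiable.

Each pair $(a,i)$ has $6w^D\le(3w)^D$ variables. Place them in the cube $3w(a,i)+\{0,\dots,3w-1\}^D$. The variables of a clause lie in one cube or in two touching cubes, so they are within distance $6w$. Finally, $L=O(wB)$, which is the claimed bound. ∎

### D. The Whole Lower Bound

**Theorem 2.** *For every $D\ge2$ there is a constant $c$ with the following property. For all $k\ge m\ge2$, every 3-CNF formula with $N\le\Phi(k,m)/c$ clauses is encoded by an instance in $\mathbb Z^D$ with budget $k$ and CL sets of size at most $m$. The instance is computable in time polynomial in $k$.*

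*Proof.* It suffices to obtain a budget $k'\le k$, since we can then add $k-k'$ remote points, each of which needs its own center. By Lems. 4 and 5, there is a constant $c_1$ such that every $w\ge1$ gives an instance with CL sets of size at most $c_1w$ and
$$k'\le c_1\big(w^D+(N/w)^{D/(D-1)}\big).$$

If $m<c_1$, use Thm. 1 instead. Since $N\le(c_1/c)k^{1-1/D}$, its budget is at most $k$ when $c$ is large enough.

If $m\ge c_1$, take $w=\min\{\lceil N^{1/D}\rceil,\lfloor m/c_1\rfloor\}$. Then $c_1w\le m$ and $w^D\le2^DN\le2^Dk/c$. If $w=\lceil N^{1/D}\rceil$, then $(N/w)^{D/(D-1)}\le N\le k/c$. Otherwise $w\ge m/(2c_1)$, and
$$(N/w)^{D/(D-1)}\le(2c_1/c)^{D/(D-1)}k.$$
In both cases, $k'\le k$ when $c$ is large enough. ∎

**Corollary 1.** *Assume ETH and fix $D\ge2$. There is $\gamma>0$ such that the following holds for every rational $\alpha\in[0,1]$, with $m(k)=\max\{2,\lceil k^\alpha\rceil\}$. No algorithm achieves a ratio below 2 in time $2^{\gamma\Phi(k,m(k))}n^{O(1)}$ on instances whose CL sets have size at most $m(k)$.*

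*Proof.* Given a formula with $N$ clauses, take the least $k\ge2$ with $\Phi(k,m(k))\ge cN$. Consecutive values of $\Phi(k,m(k))$ differ by a factor of at most 4. For large $N$, we thus have $\Phi(k,m(k))\le4cN$ and $k=O(N^2)$. With $\gamma=\delta/(4c)$, such an algorithm and Thm. 2 would decide the formula in time $2^{\delta N}N^{O(1)}$. ∎

## IV. Lower Bounds for Free Centers and High Accuracy

In this section, we change the length of the links to obtain two further lower bounds from clause sets.

### A. Dealing with Free Centers

**Theorem 3.** *If centers may be placed anywhere in $\mathbb R^D$, Thm. 2 remains true for all $m\ge m_0$, where $m_0$ depends only on $D$. In particular, every ratio below 2 is NP-hard in the plane with CL sets of bounded size.*

*Proof.* It suffices to prove Lem. 4 for free centers. The case $m\ge c_1$ in the proof of Thm. 2 then applies unchanged.

Scale $\Gamma$ by 8, with ports at positions 1 and 7. Keep the anchor sets at the nodes and omit the unconstrained points. Put a CL pair at the midpoint of every plain link and a single point at the midpoint of every variable link. Call these sets anchors too, and let $k$ be the total size of all anchors.

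In $Y_K$, put three points on each tree link, at positions 2, 4 and 6. Put each probe on its variable link at distance 2 from its node. Keep the points of type 3. Then
$$|Y_K|=\sum_{o\in V(T_K)}\deg(o)+2|E(T_K)|+1.$$

Given a satisfying assignment, open all ports and positions 3 and 5 of each plain link. On each variable link, open the position at distance 3 from the node of the true literal. These $k$ centers serve the anchors within distance 1. Root $T_K$ at the node of a true literal. Its probe uses the inner center of its variable link, and each other probe uses the adjacent port. Each point on a tree link uses the center one step toward the parent. As before, exactly enough ports remain for the points of type 3.

Conversely, consider a solution of radius below 2. The anchors lie at distinct points of $4\mathbb Z^D$, so the open balls of radius 2 around them are disjoint. Each ball contains exactly as many centers as its anchor has points, and there are no other centers. A data point can use a ball only if its distance from the anchor is less than 4. Thus a point at an anchor uses that anchor's ball, and a point at position 2 or 6 uses one of the two adjacent balls.

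The balls along $T_K$ contain $|Y_K|-1$ centers, so some probe of $Y_K$ uses the center in the ball of its variable link. Probes of $x$ and $\bar x$ are 4 apart and cannot both use this center. The literals selected in this way are therefore consistent, and they satisfy all clauses. ∎

### B. Dealing with Ratios Close to 1

Trying all center sets, with one matching computation per CL set, solves the problem exactly in time $n^{k+O(1)}$.

**Theorem 4.** *Assume ETH. For no computable function $f$ does $k$-center with disjoint CL sets in the plane have an exact algorithm with runtime $f(k)n^{o(k)}$, or a $(1+\varepsilon)$-approximation scheme with runtime $f(k)(n/\varepsilon)^{o(k)}$.*

*Proof.* Under ETH, one cannot decide in time $f(\kappa)q^{o(\kappa)}$ whether a graph on $[q]$ has a clique of size $\kappa$ [20]. We may assume that $q\ge4$ is even and that $2\le\kappa\le q$. Take variables $x_1,\dots,x_\kappa\in[q]$. For all $i<i'$ and all equal or nonadjacent $j,j'$, write the clause
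$$(x_i<j)\vee(x_i>j)\vee(x_{i'}<j')\vee(x_{i'}>j'),$$
omitting literals of the form $x<1$ or $x>q$. These clauses are satisfiable iff the clique exists.

Place the variables in $\Gamma$ with $D=2$ and $L=\lceil\sqrt\kappa\rceil$. Scale by 5, with ports at positions 1 and 4. Keep the anchor sets and $k=3|E(\Gamma)|=\Theta(\kappa)$. Put unconstrained points at all ports and midpoints, and at positions $2+j/q$, $j\in[q]$, of each variable link.

Build the clause sets as in Def. 3, with two changes. The points on tree links lie at positions 2 and 3. On the link of $x$, the probe of $x<j$ lies at $1+(j-1)/q$ and belongs to the node at position 0, while the probe of $x>j$ lies at $3+(j+1)/q$ and belongs to the node at position 5. Each probe counts toward $\tau$ at its node, so Eq. (1) still holds. Also, $n=q^{O(1)}$.

Given a satisfying assignment, open all ports, the midpoints of plain links, and position $2+x_i/q$ on the link of $x_i$. Every probe is within distance 1 of its node's port on that link. A probe of a true literal is also within distance 1 of the inner center of its link. The assignment in Lem. 4 therefore has radius at most 1.

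Conversely, suppose that the radius is below $1+1/q\le5/4$. Use as regions the disjoint open balls of radius $5/4$ around nodes and midpoints. As before, they contain exactly $\deg(o)$ centers and one center, respectively, and there are no other centers. A point on a link $e$ within distance 2 of its endpoint $o$ can use only the regions of $o$ and $e$, since all other nodes and midpoints are at distance at least $5/2$. By Eq. (1), every clause has a probe that is served from the region of its variable link.

Write the position of the center in the region of $x_i$ as $2+\xi_i/q$. All data points on this link lie at multiples of $1/q$, so $\xi_i$ is an integer. Serving the probe of $x_i<j$ forces $\xi_i<j$, and serving the probe of $x_i>j$ forces $\xi_i>j$. Since we omitted $x<1$ and $x>q$, the values $x_i=\min\{q,\max\{1,\xi_i\}\}$ satisfy every clause.

Hence a $(1+\frac1{2q})$-approximation decides the clique problem, and both claims follow. ∎

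## V. Matching Algorithms for ML/CL $k$-Center

In this section, we solve the problem on the line and then match Cor. 1 in higher dimensions.

Following [1], we treat each ML set, and each point outside the ML sets, as one *item*. The items meeting a CL set form a *group*, and every other item is a group by itself. For a radius $r$, the admissible centers of an item $X$ are
$$A(X)=\{c\in P:\ d(p,c)\le r\text{ for all }p\in X\}.$$
For a subset $S$ of a group, write $A(S)=\bigcup_{X\in S}A(X)$. Call $S$ *connected* if the intersection graph of these sets $A(X)$ is connected. By Hall's theorem [21], every group can be assigned injectively to admissible centers of $C$ iff
$$|C\cap A(S)|\ge|S|\quad\text{for every connected subset $S$ of a group}.\tag{3}$$
Connected subsets suffice because the inequality for any $S$ is the sum of those for its components. The optimum $r^*$ is a distance between data points, so we can try all candidates for $r$.

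### A. Exact Algorithm on the Line

**Theorem 5.** *For $D=1$, ML/CL $k$-center can be solved exactly in polynomial time.*

*Proof.* Sort the points as $p_1,\dots,p_n$, and reject $r$ if some $A(X)$ is empty. Each $A(X)$ consists of consecutive points, and so does $A(S)$ for connected $S$. Let $b_{ij}$ be the maximum, over all groups, of the number of items with $A(X)\subseteq\{p_i,\dots,p_j\}$. Then (3) holds iff $|C\cap\{p_i,\dots,p_j\}|\ge b_{ij}$ for all $i\le j$.

In terms of $s_j=|C\cap\{p_1,\dots,p_j\}|$, the requirements are
$$s_j-s_{i-1}\ge b_{ij},\qquad 0\le s_j-s_{j-1}\le1,\qquad s_n-s_0\le k.$$
These are difference constraints with integer bounds. The Bellman–Ford algorithm finds an integer solution or shows that none exists. ∎

With the lexicographic order, the same procedure tests $r=0$ in any dimension.

### B. Approximation Scheme in Higher Dimensions

**Theorem 6.** *Fix $D\ge2$. For $0<\varepsilon\le1$, Alg. 1 computes a $(1+\varepsilon)$-approximation for ML/CL $k$-center in time $2^{O(\varepsilon^{-D}\Phi(k,m))}n^{O(1)}$.*

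Fix $r>0$ and partition space into cubic cells of side $\varepsilon r/D$, indexed by $\mathbb Z^D$. An item $X$ is *adjacent* to a cell if the cell contains a point of $A(X)$. Let $Z(S)$ be the set of cells adjacent to some item of $S$, and let $Z$ be the set of all cells adjacent to an item. For $z\in Z$, let $\mu(z)$ be the smaller of two numbers: the number of data points in $z$, and the largest number of items of one group adjacent to $z$.

We seek integers $y_z$ such that
$$0\le y_z\le\mu(z),\qquad\sum_{z\in Z(S)}y_z\ge|S|.\tag{4}$$
Here $S$ ranges over the subsets of groups that are connected through shared adjacent cells. There are at most $n2^m$ such subsets.

**Lemma 6.** *Let $W_0=k(4D/\varepsilon+2)^D$ and $w=m\lceil2D/\varepsilon+1\rceil$.*

1. *If $r\ge r^*$, then $\sum_z\mu(z)\le W_0$, and (4) has a solution with $\sum_zy_z\le k$.*
2. *Any solution of (4) with $\sum_zy_z\le k$ gives a clustering of radius at most $(1+\varepsilon)r$.*
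3. *The cells in any one constraint of (4) have indices within $\ell_\infty$-distance $w$ of each other.*

*Proof.* (1) Take an optimal solution $(C,\sigma)$ and set $y_z=\min\{|C\cap z|,\mu(z)\}$. At most $y_z$ items of any group are served from $z$, which gives (4). For each cell $z$, some group has at least $\mu(z)$ items adjacent to $z$. Their centers are distinct and lie within $2r$ of $z$. A center is within $2r$ of at most $(4D/\varepsilon+2)^D$ cells, so $\sum_z\mu(z)\le W_0$.

(2) Open any $y_z$ data points in each cell $z$. By Hall's theorem, every group can be matched to open points in adjacent cells. Each cell has diameter at most $\varepsilon r$.

(3) The indices of two cells adjacent to the same item differ by at most $2D/\varepsilon+1$ in each coordinate. A connected subset has at most $m$ items. ∎

The next lemma lets us solve (4) by divide and conquer.

**Lemma 7.** *Let $Z\subset\mathbb Z^D$ carry positive integer weights $\mu$ of total $W$, and let $\theta=1/(2\cdot6^D)$. For any integer $w\ge1$, one can partition $Z$ in polynomial time into $Z_0,Z_1,Z_2$ such that:*

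1. *$Z_1$ and $Z_2$ are more than $w$ apart in $\ell_\infty$, and each has weight at most $(1-\theta)W$;*
2. *$\sum_{z\in Z_0}\log_2(1+\mu(z))\le12wW^{1-1/D}$.*

*Proof.* Put $h(z)=\log_2(1+\mu(z))\le2\mu(z)^{1-1/D}$. For a cube $Q'$ of $L^D$ lattice points, Hölder's inequality gives
$$h(Z\cap Q')\le2LW^{1-1/D}.\tag{5}$$
Let $Q$ be a smallest lattice cube of weight at least $\theta W$, and let it have $L^D$ points. It can be found by trying the cubes determined by coordinates of points of $Z$. If $L\le w$, take $Z_0=Z\cap Q$, $Z_1=\emptyset$ and $Z_2=Z\setminus Q$.

Otherwise $L\ge2$. The concentric cube $Q^+$ of side $3L$ is covered by $6^D$ cubes of side $L-1$, so its weight is below $W/2$. It contains the disjoint shells
$$\{z:\ jw<\operatorname{dist}_\infty(z,Q)\le(j+1)w\},\qquad0\le j<\lfloor L/w\rfloor.$$
There are at least $L/(2w)$ shells. By (5) applied to $Q^+$, one of them has $h$-weight at most $12wW^{1-1/D}$. Let $Z_0$, $Z_1$ and $Z_2$ be the points of $Z$ in this shell, enclosed by it, and outside it. Then $Z_1\subseteq Q^+$ and $Z_2\cap Q=\emptyset$, which gives the weight bounds. ∎

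**Algorithm 1: Approximation scheme for ML/CL $k$-center.**

1. If radius 0 is feasible, return such a solution.
2. For each positive pairwise distance $r$, in increasing order:
   - Build (4). Skip $r$ if some $A(X)$ is empty or $\sum_z\mu(z)>W_0$.
   - If $m\ge k^{1/D}$, try all $y$ with $\sum_zy_z\le k$.
   - Otherwise, minimize $\sum_zy_z$ recursively. Split the current cells by Lem. 7 and try all values on $Z_0$. For each choice, check the constraints whose variables are all fixed, and solve $Z_1$ and $Z_2$ separately.
   - If a solution with $\sum_zy_z\le k$ is found, return the clustering of Lem. 6(2).

*Proof of Thm. 6.* By Lem. 6(3), no constraint meets both $Z_1$ and $Z_2$, so the recursion is correct. By Lem. 6(1), the algorithm stops at some $r\le r^*$. Lem. 6(2) then gives the ratio.

Direct enumeration tries at most $\binom{|Z|+k}{k}=(2/\varepsilon)^{O(k)}$ vectors, since $|Z|\le W_0$. In the recursion, a call at depth $i$ has weight at most $(1-\theta)^iW_0$, and the depth is $O(\log W_0)$. The logarithm of the total number of choices is therefore at most
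$$O(\log W_0)+\sum_{i\ge0}12w\big((1-\theta)^iW_0\big)^{1-1/D}=O\big(\varepsilon^{-D}mk^{1-1/D}\big).$$
Each choice is checked in time $2^mn^{O(1)}$, and $m\le\Phi(k,m)$. Both branches thus meet the claimed bound. ∎

## VI. Conclusion

For $k$-center with disjoint CL sets, the best polynomial-time ratio is 1 on the line and, unless P = NP, exactly 2 in every higher dimension. Under ETH, every fixed ratio between 1 and 2 takes time $2^{\Theta(\min\{k,\,mk^{1-1/D}\})}n^{O(1)}$. Low dimension therefore permits time subexponential in $k$ only while the CL sets have size $o(k^{1/D})$.

## Limitation and Future Work

**Dependence on the accuracy.** Cor. 1 and Thm. 6 match for fixed $\varepsilon$. We have not determined the best joint dependence on $k$, $m$ and $\varepsilon$.

**Free centers with CL pairs.** Thm. 3 needs CL sets of a sufficiently large constant size. We do not know whether pairs suffice when centers may be placed anywhere.
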